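\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\intercal}
\newcommand{\p}{{\mathsf p}}
\newcommand{\q}{{\mathsf q}}
\newcommand{\m}{{\mathsf m}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\df}{\mathsf D}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Gs}{\Gamma_{\star\star}}

\title[Adaptive Elastic-Net for high-dimensional diffusions]{Oracle properties of the adaptive Elastic-Net for high-dimensional diffusions without a balance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adaptive Elastic-Net for a discretely observed ergodic diffusion is known to have the oracle properties, with different rates for the drift and the diffusion parameters, when the model is fixed and $n\Delta_n^2\to0$. We prove these properties for an iterated version of the estimator in large nonlinear networks, with no condition linking the step $\Delta_n$ to the horizon $n\Delta_n$. The state dimension, the number $\m$ of parameters and the number of non-zero parameters may all be almost exponential in the horizon.

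For identifiable dissipative networks with boundedly many active parameters per node, it suffices that $\log\m=o(n\Delta_n)$ and that the step is below a constant. Both supports are then recovered from signals of the optimal orders $\sqrt{\log\m/(n\Delta_n)}$ and $\sqrt{\log\m/n}$. If $\Delta_n\to0$, however slowly, the active coordinates are jointly asymptotically normal, with the inverse Fisher information of the true submodel as covariance. We obtain this from a Gaussian coupling of the whole active vector.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A penalized estimator minimizes a contrast function plus a term that favours sparse parameters. Such a procedure is usually judged by its oracle properties \cite{FL}: it should discard the null coefficients, and estimate the others as accurately as if the null ones were known. In linear regression these properties hold for the adaptive LASSO \cite{Zou} and for the adaptive Elastic-Net \cite{ZZ}, whose Ridge term stabilizes the fit when predictors are correlated.

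We study the same question for an ergodic diffusion in $\R^d$,
\begin{equation}\label{eq:sde}
\de X_t=b(X_t,\alpha)\,\de t+\sigma(X_t,\beta)\,\de W_t,\qquad \theta=(\alpha,\beta)\in\Theta\subset\R^\p\times\R^\q,
\end{equation}
observed at the times $t_i=i\Delta_n$, $0\le i\le n$. We put $\m=\p+\q$ and $T_n=n\Delta_n$. The problem has mixed rates, namely $\sqrt{T_n}$ for $\alpha$ and $\sqrt n$ for $\beta$.

For a fixed model, oracle properties of LASSO and Bridge estimators were obtained in \cite{DI,MS,SY,DIa}. De Gregorio, Frisardi, Iafrate and Iacus \cite{DFII} combined the Elastic-Net penalty with the least squares approximation of \cite{WL}. Their main theorem gives mixed-rates consistency, selection consistency and asymptotic normality. It keeps $d,\p,\q$ fixed, is set under the balance condition $n\Delta_n^2\to0$, and starts from an estimator that already has the optimal rates. For growing dimensions they obtain only error bounds, of orders $\sqrt{\p/T_n}$ and $\sqrt{\q/n}$. In a fixed model the balance condition can be relaxed by higher-order expansions \cite{Kes,UY}, or avoided by exact martingale estimating functions \cite{BS,Sor}.

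The high-dimensional theory mostly concerns the drift. With a continuous record, support recovery and error bounds are studied in \cite{BI,GM,CMP}. In that setting Marushkevych, Pina and Podolskij \cite{MPP} prove the oracle properties of the adaptive LASSO, for $\sigma=I$ and a drift linear in $\alpha$. With discrete data, the known conditions on the step become stricter as the model grows. Let $\p^0$ be the number of non-zero drift parameters. Amorino, Pina and Podolskij \cite{APP} show that sampling is negligible for the LASSO if $(\p^0)^2d\,n\Delta_n^2\to0$. For Ornstein--Uhlenbeck processes, Dexheimer and Jeszka \cite{DJ} need $\p^0n\Delta_n^3\to0$ and a horizon at least of order $d$. Dantzig selectors based on the Euler approximation are treated in \cite{Fuj,FT}, with asymptotic normality for a bounded number of active drift parameters, and in \cite{FN} for the volatility of a process with covariates. Quasi-likelihood methods for networks are developed in \cite{II}.

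In this paper we prove all three oracle properties, for both groups of parameters, in high dimension and without a balance condition. We regard $X$ as a network and limit only the number $s$ of active parameters \emph{per node}. The coefficients may be nonlinear in the state and in the parameter, and the noise may be correlated and state dependent. For the dissipative networks of Section \ref{sec:init}, with $s$ bounded, the results are as follows.
\begin{itemize}
\item Suppose that $\log\m=o(T_n)$ and $\Delta_n\le c$, where $c$ does not depend on the dimension. All signs are recovered once the non-zero drift and diffusion parameters exceed constant multiples of $\sqrt{\log\m/T_n}$ and $\sqrt{\log\m/n}$. The Euclidean errors are then of the oracle orders $\sqrt{\p^0/T_n}$ and $\sqrt{\q^0/n}$, where $\q^0$ counts the non-zero diffusion parameters.
\item If also $\Delta_n\to0$, at any speed, the active coordinates are asymptotically normal with the efficient covariance.
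\item The signal thresholds are optimal up to constants, and neither $\log\m=o(T_n)$ nor the upper bound on the step can be dropped.
\end{itemize}
We know of no earlier mixed-rates oracle theorem in this regime, even under $n\Delta_n^2\to0$.

Our estimator iterates the Elastic-Net program of \cite{DFII}, recentred at each step by the estimating functions of Bibby and S{\o}rensen \cite{BS}. The error of the Euler approximation may be far larger than the statistical error. However, as a function of the suitably rescaled parameter, it has a Lipschitz constant of order $\sqrt{\Delta_n}$ at $\theta_0$, whatever the dimension (Lemma \ref{lem:key}). The iteration therefore contracts. Iterative refinement at a constant time resolution, measured in a local $\ell_1$ norm, has been used to learn quantum dynamics \cite{BLMT,LTW}. Here it must also preserve two rates and the limit law. For this we bound each remainder by a fixed average of the coordinate errors rather than by their maximum, which avoids the condition $\Delta_n\log\m\to0$.

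Section \ref{sec:def} describes the model and the estimator, and Section \ref{sec:tp} states the main theorem. Section \ref{sec:init} constructs the preliminary estimators and the weights, and treats dissipative networks. Lower bounds are in Section \ref{sec:lb}. The proofs occupy Section \ref{sec:proofs}.

\section{Definition of the iterated Elastic-Net estimator}\label{sec:def}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and maximum norms, and $x^{\otimes2}=xx^\tr$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute row sum. In \eqref{eq:sde}, $W$ is an $(\mathcal F_t)$-Brownian motion, $X_0$ is $\mathcal F_0$-measurable and $\theta_0$ is the true value. We set $\Sigma=\sigma\sigma^\tr$, $\Omega=\Sigma^{-1}$ and $\partial_j=\partial/\partial\theta_j$. Throughout,
\[
\Delta_n\le1,\qquad T_n\to\infty .
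\]
The whole model may change with $n$, except for the constants $d_0$, $\nu$, $K\ge1$ and $K_r$ below.

The state consists of $N\le\m$ nodes, $x=(x_1,\dots,x_N)$ with $x_k\in\R^{d_0}$. Let $b_k$ and $\sigma_k$ be the block rows of $b$ and $\sigma$, and let $\Sigma_{kl}$, $\Omega_{kl}$ be the blocks of $\Sigma$, $\Omega$. The parameter is partitioned into \emph{groups} $\alpha^k$ and $\beta^{kl}=\beta^{lk}$, possibly empty, such that $b_k$ depends only on $(x,\alpha^k)$ and $\Sigma_{kl}$ only on $(x,\beta^{kl})$. For $N=1$ this is no restriction.

Put $\mathcal N_j=\{k\}$ if $\theta_j$ belongs to $\alpha^k$, and $\mathcal N_j=\{k,l\}$ if it belongs to $\beta^{kl}$. The local norm of $u\in\R^\m$ is
\[
|u|_\loc=\max_k|u|_{(k)},\qquad |u|_{(k)}=\sum_{j:\,k\in\mathcal N_j}|u_j| .
\]
Let $S=\{j:\theta_{0,j}\ne0\}$. The subscripts $\star$ and $\bullet$ denote restriction to $S$ and to its complement. Our sparsity assumption is that, for a known $s=s_n\ge1$,
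\[
\#\{j\in S:\ k\in\mathcal N_j\}\le s\qquad\text{for every node }k .
\]
Thus $\#S=\p^0+\q^0$ may be of order $Ns$. We put $n_j=T_n$ for a drift index, $n_j=n$ for a diffusion index, and $A_n=\mathrm{diag}(n_j^{-1/2})$.

Fix an integer $\nu\ge0$. For a function $f$ on $\R^d$ and $\iota\in\{0,1\}$, let $[f]_\iota$ be the least value of $\sum_{l,l'}c_{ll'}$ over all $c_{ll'}\ge0$ such that, for all $x,y$,
\[
|f(x)|\le\sum_{l,l'}c_{ll'}(1+|x_l|)^{\iota+\nu},\qquad
|f(x)-f(y)|\le\sum_{l,l'}c_{ll'}|x_l-y_l|\,(1+|x_{l'}|+|y_{l'}|)^\nu .
\]
These are norms. For $\nu=0$ they measure bounded ($\iota=0$) or linearly growing ($\iota=1$) functions with summable coordinatewise Lipschitz constants. The cost of the dimension is expressed by a sequence $\ell_n\to\infty$ such that
\[
\ell_n\ge\sqrt{\log\m}\quad\text{if }\nu=0,\qquad\qquad \ell_n\ge\m^{1/K}\quad\text{if }\nu\ge1 .
\]

Let $\mu$ be the invariant law and $\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_{t_{i-1}}}$. The Fisher information is $\Gamma=\mathrm{diag}(\Gamma^{\alpha\alpha},\Gamma^{\beta\beta})$, where
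\begin{equation}\label{eq:fisher}
\Gamma^{\alpha\alpha}_{jj'}=\mu\big(\partial_jb^\tr\,\Omega\,\partial_{j'}b\big),\qquad
\Gamma^{\beta\beta}_{jj'}=\tfrac12\,\mu\big(\Tr[\Omega\,\partial_j\Sigma\,\Omega\,\partial_{j'}\Sigma]\big),
\end{equation}
with all functions evaluated at $\theta_0$. Replacing $\mu$ by $\mu_n$ gives $\hat\Gamma$. A superscript $I$ means that $\Omega$ is replaced by the identity. In particular, $\Gamma^I$ is block diagonal with one block for each group.

We assume that $|\theta_0|_\infty\le K$, that $U=\{\theta:|\theta-\theta_0|_\loc\le1/K\}\subset\Theta$, and the following.
\begin{itemize}
\item[D1.] (Existence and uniqueness) For each $k$ and $\theta\in U$ there is a probability vector $\pi$ with $|b_k(x,\alpha)|+|\sigma_k(x,\beta)|\le K\sum_l\pi_l(1+|x_l|)$. For $\theta=\theta_0$, moreover,
\[
|b_k(x,\alpha_0)-b_k(y,\alpha_0)|+|\sigma_k(x,\beta_0)-\sigma_k(y,\beta_0)|\le K\sum_l\pi_l|x_l-y_l| .
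\]
\item[D2.] (Smoothness) The functions $b$ and $\Sigma$ are $C^2$ in the parameter. On $U$ we have $[b_k]_1\le K$ and $[\Sigma_{kl}]_0\le K$, and the same bounds hold for each of their first and second partial derivatives in $\theta$.
\item[D3.] (Non-degeneracy) On $U$, $\Sigma$ is positive definite and $\max_k\sum_l[\Omega_{kl}]_0\le K$.
\item[D4.] (Identifiability) $\|\Gs^{-1}\|_\infty\le K$, and $v^\tr\Gamma^Iv\ge|v|^2/K$ whenever $v$ is supported on a single group and $|v_\bullet|_1\le3|v_\star|_1$.
\item[D5.] (Moments) $\sup_{t,k}\|X_{k,t}\|_{L^r}\le K_r$ for all $r\ge2$, with $K_r=K\sqrt r$ if $\nu=0$.
\item[D6.] (Ergodicity) There are numbers $\delta_n\to0$ and deterministic matrices $\mathcal D_n$ with $\|\mathcal D_n\|_\infty\le\delta_n$ such that, for each $r\ge2$, with probability tending to one,
\begin{gather*}
\max_k\mu_n\big((1+|x_k|)^{2+r\nu}\big)\le K_r,\qquad s\max_{j,j'}|\hat\Gamma^I_{jj'}-\Gamma^I_{jj'}|\le\delta_n,\\
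|\hat\Gamma_{jj'}-\Gamma_{jj'}|\le\mathcal D_{n,jj'}\quad\text{for all }j,j'\in S.
\end{gather*}
\end{itemize}
Theorem \ref{thm:diss} derives D5 and D6 from dissipativity. By D1--D3, the martingale problem for $(b,\Sigma)$ is well posed for every $\theta\in U$. We can therefore define the exact one-step moments
\[
b^\Delta(x,\theta)=\frac{\E_\theta[X_{\Delta_n}-x\mid X_0=x]}{\Delta_n},\qquad
\Sigma^\Delta(x,\theta)=\frac{\E_\theta[(X_{\Delta_n}-x)^{\otimes2}\mid X_0=x]}{\Delta_n}.
\]

Let $Y_i=(X_{t_i}-X_{t_{i-1}})/\sqrt{\Delta_n}$ and let $\bar\theta_n$ be a rough starting value. For drift and diffusion indices respectively, set
\begin{align*}
\Psi_{n,j}(\theta)&=\sum_{i=1}^n(\partial_jb^\tr\,\Omega)(X_{t_{i-1}},\bar\theta_n)\,\big\{X_{t_i}-X_{t_{i-1}}-\Delta_nb^\Delta(X_{t_{i-1}},\theta)\big\},\\
\Psi_{n,j}(\theta)&=\frac12\sum_{i=1}^n\Tr\Big[(\Omega\,\partial_j\Sigma\,\Omega)(X_{t_{i-1}},\bar\theta_n)\,\big\{Y_i^{\otimes2}-\Sigma^\Delta(X_{t_{i-1}},\theta)\big\}\Big].
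\end{align*}
Let $\hat D_n$ be the matrix \eqref{eq:fisher} with $(\mu_n,\bar\theta_n)$ in place of $(\mu,\theta_0)$, and let $\hat G_n=A_n^{-1}\hat D_nA_n^{-1}$. This matrix may be singular. We use the penalties of \cite{DFII},
\[
L_n(\theta)=\sum_jw_{n,j}|\theta_j|,\qquad R_n(\theta)=\lambda_{2,n}|\alpha|^2+\gamma_{2,n}|\beta|^2,
\]
with random weights $w_{n,j}\in[0,\infty]$, the convention $\infty\cdot0=0$, and deterministic $\lambda_{2,n},\gamma_{2,n}\ge0$. The objective function is
\begin{equation}\label{eq:obj}
\mathfrak F_n(\theta;\theta')=(\theta-\theta')^\tr\hat G_n(\theta-\theta')-2\Psi_n(\theta')^\tr(\theta-\theta')+L_n(\theta)+R_n(\theta).
\end{equation}
Given an initial estimator $\tilde\theta_n$, the \emph{iterated Elastic-Net estimator} is $\hat\theta_n=\theta^{(h_n)}$, where
\begin{equation}\label{eq:iter}
\theta^{(0)}=\tilde\theta_n,\qquad\theta^{(h+1)}\in\arg\min_{\theta\in\R^\m}\mathfrak F_n(\theta;\theta^{(h)}),\qquad h_n=\lceil\log_2n\rceil .
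\end{equation}
If some step is undefined we return $\bar\theta_n$. The proofs show that this has vanishing probability.

\begin{remark}
Each step is a convex program. If $\hat G_n$ is invertible, \eqref{eq:obj} is, up to a constant, the objective of \cite{DFII} centred at $\theta'+\hat G_n^{-1}\Psi_n(\theta')$. Some correction of the Euler centring is necessary. Already for $b(x,\alpha)=-\alpha x$, the quasi-likelihood estimator targets $(1-e^{-\alpha\Delta_n})/\Delta_n$ rather than $\alpha$.
\end{remark}

\section{Theoretical properties of the estimator}\label{sec:tp}

We impose two conditions on the preliminary estimators and two on the penalties.
\begin{itemize}
\item[P1.] $\bar\theta_n$ is $\mathcal F_0$-measurable and $P(|\bar\theta_n-\theta_0|_\loc\le\rho_n)\to1$, for a deterministic $\rho_n$ such that $s\ell_n/\sqrt{T_n}=o(\rho_n)$.
\item[P2.] $|A_n^{-1}(\tilde\theta_n-\theta_0)|_\loc=O_p(s\ell_n)$.
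\item[A1.] $\max_{j\in S}w_{n,j}/\sqrt{n_j}+\lambda_{2,n}/\sqrt{T_n}+\gamma_{2,n}/\sqrt n=O_p(\chi_n)$ for a deterministic $\chi_n\in(0,1]$.
\item[A2.] $\min_{j\notin S}w_{n,j}/(s\ell_n\sqrt{n_j})\to\infty$ in probability.
\end{itemize}
Measurability in P1 is arranged by computing $\bar\theta_n$ from a negligible initial part of the sample and then moving the time origin. Section \ref{sec:init} constructs all these ingredients. Put
\[
\varepsilon_n=s\big(\sqrt{\Delta_n}+\rho_n\big),\qquad\eta_n=\varepsilon_n+\chi_n+\big(\delta_n+s\ell_n/\sqrt n\big)^{1/2}.
\]

\begin{theorem}[Oracle properties]\label{thm:main}
Assume D1--D6, P1, P2, A1 and A2. There are $c,C>0$, depending only on $d_0,\nu,K,(K_r)$, such that the following holds if $\varepsilon_n\le c$. Write $\hat u_n=A_n^{-1}(\hat\theta_n-\theta_0)$.
\begin{itemize}
\item[(i)] (Consistency) $P(|\hat u_n|_\infty\le C\ell_n)\to1$, and
\[
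|\hat\alpha_n-\alpha_0|=O_p\Big(\sqrt{\p^0/T_n}\Big),\qquad|\hat\beta_n-\beta_0|=O_p\Big(\sqrt{\q^0/n}\Big).
\]
\item[(ii)] (Selection consistency) $P(\hat\theta_{n\bullet}=0)\to1$. If $|\theta_{0,j}|>C\ell_n/\sqrt{n_j}$ for all $j\in S$, then $P(\operatorname{sgn}\hat\theta_n=\operatorname{sgn}\theta_0)\to1$.
\item[(iii)] (Asymptotic normality) On an extension of the probability space there are vectors $\zeta_n\sim N(0,\Gs^{-1})$ such that, for all deterministic $v_n$ with $|v_n|_1=O(1)$,
\begin{equation}\label{eq:coupling}
v_n^\tr(\hat u_{n\star}-\zeta_n)=O_p(\eta_n),\qquad|\hat u_{n\star}-\zeta_n|_\infty=O_p\big(\ell_n\eta_n+\ell_n^4\sqrt{\Delta_n}\big).
\end{equation}
In particular, if $\varepsilon_n+\chi_n\to0$ and $v_n^\tr\Gs^{-1}v_n\to\varsigma^2$, then
\[
v_n^\tr\Big(\sqrt{n\Delta_n}\,(\hat\alpha_n-\alpha_0)_\star,\ \sqrt n\,(\hat\beta_n-\beta_0)_\star\Big)\overset{d}{\longrightarrow}N(0,\varsigma^2).
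\]
If $\ell_n^2\eta_n+\ell_n^5\sqrt{\Delta_n}\to0$, then $P(\hat u_{n\star}\in\mathcal B)-P(\zeta_n\in\mathcal B)\to0$ uniformly over all products of intervals $\mathcal B$.
\end{itemize}
\end{theorem}

For bounded $s$, parts (i) and (ii) allow both $\Delta_n$ and $\rho_n$ to be small constants. The normal limit needs only that $\Delta_n$, $\rho_n$ and $\chi_n$ tend to zero.

\begin{remark}
The fixed model of \cite{DFII} is the case $N=1$, $d_0=d$, $s=\m$, with $\nu\ge1$ large enough. The regularity conditions there give D1--D3 and D5. Together with $\Delta_n\to0$ they give D6, and invertibility of the Fisher information gives D4. Any consistent estimator, computed on an initial part of the sample, gives P1 with $\rho_n\to0$. Since $\ell_n$ may diverge arbitrarily slowly, A2 reduces to condition A4 of that paper. The covariance in (iii) is the one obtained there when the limit matrix is the Fisher information.
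\end{remark}

\section{Initial estimators and dissipative networks}\label{sec:init}

We first show that P2, A1 and A2 can be obtained from P1. Run \eqref{eq:iter} from $\bar\theta_n$, using $\Psi_n^I$ and $\hat G_n^I$, no Ridge term, and at step $h$ the deterministic weights $4n_j\tau_{h,j}$, where
\begin{equation}\label{eq:tau}
\tau_{h,j}=\lambda\ell_n/\sqrt{n_j}+2^{-h}\rho_n/s .
\end{equation}
Let $\tilde\theta_n$ be the result after $h_n$ steps. Then take the adaptive weights of \cite{Zou} with a growing exponent:
\begin{equation}\label{eq:weights}
w_{n,j}=\sqrt{n_j}\,\Big(\frac{2\vartheta_j}{|\tilde\theta_{n,j}|}\Big)^{\log_2n},\qquad\vartheta_j=24K\lambda\,\ell_n\sqrt{s/n_j}.
\end{equation}

\begin{theorem}[Initial estimator and weights]\label{thm:init}
Assume D1--D6 and P1. Let $\varepsilon_n\le c$ and let $\lambda$ be a sufficiently large constant. Then $\tilde\theta_n$ satisfies P2 and the weights \eqref{eq:weights} satisfy A2. If $|\theta_{0,j}|\ge5\vartheta_j$ for all $j\in S$, then $\max_{j\in S}w_{n,j}/\sqrt{n_j}\le1/n$ with probability tending to one.
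\end{theorem}

It remains to provide D5, D6 and P1. We call the network \emph{dissipative} if $X_0$ is deterministic, $\sup_{t,k}|\E X_{k,t}|\le K$, $\sup_x\|\Sigma(x,\beta_0)\|\le K$, and
\begin{equation}\label{eq:diss}
2(x-y)^\tr H\{b(x,\alpha_0)-b(y,\alpha_0)\}+\big|H^{1/2}\{\sigma(x,\beta_0)-\sigma(y,\beta_0)\}\big|^2\le-|x-y|^2/K
\end{equation}
for all $x,y$ and some symmetric $H$ with eigenvalues in $[1/K,K]$. For $H=\sigma=I$, \eqref{eq:diss} is the monotonicity assumption of \cite{APP}.

Take $\ell_n=\sqrt{\log\m}$, $\kappa_n=s^2\ell_n/\sqrt{T_n}$ and $n_0=\lceil\kappa_nn\rceil$. The starting value is computed from
\[
Q(\theta)=\frac1{n_0}\sum_{i\le n_0}\Big\{\big|Y_i/\sqrt{\Delta_n}-b(X_{t_{i-1}},\alpha)\big|^2+\tfrac12\big|Y_i^{\otimes2}-\Sigma(X_{t_{i-1}},\beta)\big|^2\Big\},
\]
which is a sum over the groups. Put $\tau^\circ=\sqrt{\Delta_n}+\ell_n/\sqrt{n_0\Delta_n}$. We consider two cases.
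\begin{itemize}
\item[(a)] $b$ and $\Sigma$ are affine in the parameter. Then $\bar\theta_n$ minimizes $Q(\theta)+4\lambda\tau^\circ|\theta|_1$.
\item[(b)] $s\le K$, and the model is globally identifiable in the following sense. For some known $K'\in[|\theta_0|_\infty,K]$, the bounds in D2 hold whenever each group has $\ell_1$ norm at most $sK'$. Moreover, for every block $f=b_k$ or $\Sigma_{kl}$ with true group value $v_0$,
\[
\mu\big(|f(\cdot,v)-f(\cdot,v_0)|^2\big)\ge|v-v_0|^2/K
\]
for all $s$-sparse $v$ with $|v|_\infty\le K'$. In this case we minimize $Q$ over $s$-sparse groups with entries in $\m^{-1}\mathbb Z\cap[-K',K']$. We obtain $\bar\theta_n$ by setting to zero the entries of modulus at most $\varrho=\lambda(\m^{-1}+\Delta_n^{1/4}+\kappa_n^{1/8})$.
\end{itemize}
The estimators $\tilde\theta_n$ and $\hat\theta_n$ are then computed from the remaining $n-n_0$ increments, with $\rho_n=48K\lambda s\tau^\circ$ in case (a) and $\rho_n=2s\varrho$ in case (b).

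\begin{theorem}[Dissipative networks]\label{thm:diss}
Consider a dissipative network satisfying D1--D4 with $\nu=0$, and either (a) or (b). Let $\m\to\infty$, $\lambda_{2,n}=o(\sqrt{T_n})$ and $\gamma_{2,n}=o(\sqrt n)$. There are $\lambda,c,C>0$, depending only on $d_0$ and $K$, with the following property. If
\[
s^4\log\m=o(T_n),\qquad s^4\Delta_n\le c,\qquad|\theta_{0,j}|\ge C\sqrt{s\log\m/n_j}\quad(j\in S),
\]
then the conclusions of Theorem \ref{thm:main} hold, including sign consistency. If $s^4\Delta_n\to0$, then $\eta_n\to0$. In case (a),
\[
\eta_n=O\Big(s^2\sqrt{\Delta_n}+(s^4\log\m/T_n)^{1/8}+\lambda_{2,n}/\sqrt{T_n}+\gamma_{2,n}/\sqrt n\Big).
\]
\end{theorem}

For instance, consider case (a) with $s$ and the Ridge parameters bounded. The Gaussian approximation then holds simultaneously for all active coordinates as soon as $\log^9\m=o(T_n)$ and $\Delta_n\log^5\m\to0$.

\begin{example}\label{ex:ou}
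Let $\de X_t=-BX_t\,\de t+\Sigma^{1/2}\de W_t$ and $X_0=0$, with all entries of $B$ and $\Sigma$ unknown. Suppose that the true $B$ has bounded entries, boundedly many of them non-zero in each row and column, and that $\|e^{-tB}\|\le Ke^{-t/K}$. Suppose that the true $\Sigma$ has eigenvalues in $[1/K,K]$ and is block diagonal, with unknown blocks of bounded size. This model falls under case (a).
\end{example}

\begin{example}\label{ex:nl}
The following model is of a type proposed in the concluding remarks of \cite{Fuj}:
\[
\de X_{k,t}=\Big(-\alpha_{kk}X_{k,t}+\sum_{l\ne k}\alpha_{kl}\tanh X_{l,t}\Big)\de t+\exp\Big(\sum_l\beta_{kl}\tanh X_{l,t}\Big)\de W_{k,t},\qquad X_0=0 .
\]
The groups are the rows of $(\alpha_{kl})$ and $(\beta_{kl})$. Suppose that both true matrices have bounded entries, boundedly many of them non-zero in each row and column. If the $\alpha_{kk}$ are large enough compared with the other entries, this model falls under case (b).
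\end{example}

\begin{remark}
The results have some limits. They use the exact functions $b^\Delta$ and $\Sigma^\Delta$. These are explicit in Example \ref{ex:ou} but in general must be computed numerically, and we do not analyse that error. The tuning depends on $K$ and $s$, and we do not claim that the powers of $s$ are optimal. Finally, a parameter acting on unboundedly many nodes, which is allowed in \cite{APP,MPP}, is not covered.
\end{remark}

\section{Lower bounds}\label{sec:lb}

The next statement follows from standard arguments. We include it to show which conditions of Theorem \ref{thm:diss} are unavoidable.

\begin{theorem}\label{thm:lb}
\begin{itemize}
\item[(i)] Let $\de X_{k,t}=(\alpha_k-X_{k,t})\de t+\sqrt{1+\beta_k}\,\de W_{k,t}$ for $k\le N$, with $X_0=0$ and $N\to\infty$. Consider the $N$ parameters whose only non-zero entry is a drift coordinate equal to $a=1\wedge\sqrt{\log N/T_n}$. Any estimator selects a wrong support with probability at least $1/2-o(1)$ for one of them. The same holds for the event that its maximum error is at least $a/2$. Both statements also hold for the diffusion coordinates, with $a=1\wedge\sqrt{\log N/n}$.
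\item[(ii)] Let $d=2$, $\sigma=I$ and $b(x,\alpha)=(-x_1-\alpha x_2,\ \alpha x_1-x_2)$. The sample has the same law for $\alpha=0$ and for $\alpha=2\pi/\Delta_n$.
\end{itemize}
\end{theorem}

For bounded $s$, part (i) shows that the two signal thresholds have the right order. It also shows that drift signals of a small constant size cannot be located unless $\log\m=o(T_n)$. By (ii), the step must be bounded in terms of $K$.

\section{Proofs}\label{sec:proofs}

We mostly omit the subscript $n$. The constants $C$ depend only on $d_0,\nu,K,(K_r)$. Replacing $\bar\theta$ by $\theta_0$ on an $\mathcal F_0$-event of vanishing probability, we assume that $|\bar\theta-\theta_0|_\loc\le\rho$ always. We take $c\le1/(100K^2)$, so that $100K\rho\le1/K$. Note that P1 and $\varepsilon\le c$ imply $s^2\ell=o(\sqrt T)$.

For $\iota\in\{0,1\}$, the symbol $\omega_\iota$ stands for any function
\[
x\mapsto C\Big\{\sum_l\pi_l(1+|x_l|)^{2\iota+2C'\nu}\Big\}^{1/2},
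\]
where $C'\ge1$ is a constant and $\pi$ is a probability vector. The vector may depend on the indices involved and on $\theta,\bar\theta$, but not on $x$ or on time. Like $C$, the function may change from one occurrence to the next. By concavity and the inequality $y^az^{a'}\le y^{a+a'}+z^{a+a'}$,
\[
|f|\le[f]_\iota\,\omega_\iota,\qquad\omega_0\le\omega_1,\qquad\omega_0\omega_\iota\le\omega_\iota,\qquad\sum_lc_l\,\omega_\iota^{(l)}\le\Big(\sum_lc_l\Big)\omega_\iota\quad(c_l\ge0).
\]
The last rule also holds for squares. If $\nu=0$ then $\omega_0$ is a constant, and if $\nu\ge1$ then also $\omega_1\le\omega_0$. Let $\mathcal E_0$ be the event in D6 for a sufficiently large fixed $r$. On $\mathcal E_0$ we have $\mu_n(\omega_1^2)\le C$ for every $\omega_1$ averaged below, simultaneously for all $\pi$.

For $e\in\R^N$, the symbol $\av(e)$ stands for $C(\sum_l\pi_le_l^2)^{1/2}$. Here the probability vector $\pi$ is $\mathcal F_0$-measurable and \emph{does not depend on $\theta$ or $x$}.

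We use the Burkholder--Davis--Gundy inequality in the form $\|\int_0^tg\,\de W\|_{L^r}^2\le Cr\int_0^t\|g_u\|_{L^r}^2\de u$. We also use a vector form of Gronwall's lemma. If $\Pi$ is a stochastic matrix, $t\le1$, $z\ge0$ and $y\ge0$ is bounded, then iteration gives, entrywise,
\begin{equation}\label{eq:gron}
y(u)\le z+C\int_0^u\Pi y\ \text{ on }[0,t]\quad\Longrightarrow\quad y(t)\le e^C\Pi'z,
\end{equation}
where $\Pi'=e^{C(\Pi-I)}$ is again stochastic.

\begin{lemma}\label{lem:one}
Let $\xi$ solve \eqref{eq:sde} with parameter $\theta\in U$ and $\xi_0=x$. For $t\le\Delta$ and $r\ge2$, with constants that may depend on $r$,
\[
\|\xi_{k,t}-x_k\|_{L^r}\le\sqrt t\,\omega_1(x),\quad\|\omega_\iota(\xi_t)\|_{L^r}\le\omega_\iota(x),\quad\|f(\xi_t)-f(x)\|_{L^r}\le\sqrt t\,[f]_\iota\,\omega_1(x).
\]
If $\theta=\theta_0$, then $\|\xi_{k,\Delta}-\E\xi_{k,\Delta}\|_{L^r}\le\sqrt{r\Delta}\,\omega_0(x)$, and for $\nu=0$ this $\omega_0$ does not depend on $r$.
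\end{lemma}

\begin{proof}
By D1, $y_k(t)=\|\xi_{k,t}-x_k\|_{L^r}^2$ satisfies $y_k(t)\le C\int_0^t\sum_l\Pi_{kl}\{(1+|x_l|)^2+y_l(u)\}\de u$ for a stochastic matrix $\Pi$. By \eqref{eq:gron}, $y_k(t)\le Ct\sum_l\pi_l(1+|x_l|)^2$, which gives the first bound. Jensen's inequality then gives $\|(1+|\xi_{k,t}|)^a\|_{L^{r/2}}\le C\sum_l\pi_l(1+|x_l|)^a$ for $a\ge2$, and the second bound follows. The third follows from the first two and H\"older's inequality.

For $\nu\ge1$ the last claim follows from the first bound. For $\nu=0$ we have $|\sigma_k|^2=\Tr\Sigma_{kk}\le C$. Let $\phi$ solve $\dot\phi=b(\phi,\alpha_0)$ with $\phi_0=x$. Then $y(t)=\max_k\|\xi_{k,t}-\phi_{k,t}\|_{L^r}$ satisfies $y(t)\le C\sqrt{rt}+K\int_0^ty$. Hence $y(\Delta)\le C\sqrt{r\Delta}$, and centring costs a factor of two.
\end{proof}

For $\theta\in U$ write $\df f(x)=f(x,\theta)-f(x,\theta_0)$, and put
\[
a_k=|\alpha^k-\alpha_0^k|_1,\qquad g_k=\sum_l|\beta^{kl}-\beta_0^{kl}|_1,\qquad e_k=\sqrt\Delta\,a_k+g_k .
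\]
Then $a_k+g_k=|\theta-\theta_0|_{(k)}$ and $\sqrt n\,e_k=|A^{-1}(\theta-\theta_0)|_{(k)}$. In the second bound below, the drift error enters only through $e$. This is what preserves the faster rate of the diffusion parameter.

\begin{lemma}[Sensitivity of the Euler error]\label{lem:key}
For $\theta\in U$,
\[
|\df b_k^\Delta-\df b_k|\le\sqrt\Delta\,\av(a+g)\,\omega_1,\qquad|\df\Sigma_{kl}^\Delta-\df\Sigma_{kl}|\le\sqrt\Delta\,\av(e)\,\omega_1^2 .
\]
At $\theta_0$ we also have $|b_k^\Delta-b_k|\le\sqrt\Delta\,\omega_1$ and $|\Sigma_{kl}^\Delta-\Sigma_{kl}|\le\sqrt\Delta\,\omega_1^2$.
\end{lemma}

\begin{proof}
A superscript $0$ denotes evaluation at $\theta_0$. By D2, $[\df b_k]_1\le Ka_k$ and $\sum_l[\df\Sigma_{kl}]_0\le Kg_k$.

We first choose a square root of $\Sigma(\cdot,\beta)$ whose rows are close to those of $\sigma^0$. Let
\[
F=(\sigma^0)^\tr\Omega^0\,(\df\Sigma)\,\Omega^0\sigma^0,\qquad\sigma'=\sigma^0(I+F)^{1/2}.
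\]
The matrix $P^0=(\sigma^0)^\tr\Omega^0\sigma^0$ is the orthogonal projection on the row space of $\sigma^0$. Hence $I+F=(I-P^0)+(\sigma^0)^\tr\Omega^0\,\Sigma\,\Omega^0\sigma^0$ is positive definite. We have $\sigma'\sigma'^\tr=\Sigma(\cdot,\beta)$ and
\[
\sigma'-\sigma^0=(\df\Sigma)\,\Omega^0\sigma^0\,\{I+(I+F)^{1/2}\}^{-1}.
\]
The last factor has spectral norm at most one. The $l$-th block row of $\Omega^0\sigma^0$ has squared norm $\Tr\Omega^0_{ll}$. Therefore $|\sigma'_k-\sigma^0_k|\le g_k\,\omega_0$.

The function $\sigma'$ is locally Lipschitz with linear growth. Let $\xi$ and $\xi^0$ start at $x$ and be driven by the same Brownian motion, with coefficients $(b(\cdot,\alpha),\sigma')$ and $(b^0,\sigma^0)$. Their laws are those of \eqref{eq:sde} under $\theta$ and $\theta_0$. In $\xi-\xi^0$, add and subtract $b^0(\xi)$ and $\sigma^0(\xi)$. By Lemma \ref{lem:one}, $y_k(t)=\|\xi_{k,t}-\xi^0_{k,t}\|_{L^4}^2$ satisfies
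\[
y_k(t)\le\Delta\,e_k^2\,\omega_1(x)^2+C\int_0^t\sum_l\Pi_{kl}\,y_l(u)\,\de u,\qquad t\le\Delta .
\]
Here $\Pi$ comes from D1 at $\theta_0$, so it does not depend on $\theta$. By \eqref{eq:gron},
\begin{equation}\label{eq:dist}
\|\xi_{k,t}-\xi^0_{k,t}\|_{L^4}\le\sqrt\Delta\,\av(e)\,\omega_1(x).
\end{equation}
By D2 and H\"older's inequality, the same bound holds for the $L^2$ norms of $b_k^0(\xi_t)-b_k^0(\xi^0_t)$ and of $\Sigma^0_{kl}(\xi_t)-\Sigma^0_{kl}(\xi_t^0)$.

It\^o's formula gives
\begin{align*}
b_k^\Delta(x,\theta)&=\frac1\Delta\int_0^\Delta\E\,b_k(\xi_t,\alpha)\,\de t,\\
\Sigma^\Delta_{kl}(x,\theta)&=\frac1\Delta\int_0^\Delta\E\big[\Sigma_{kl}(\xi_t,\beta)+(\xi_{k,t}-x_k)b_l(\xi_t,\alpha)^\tr+b_k(\xi_t,\alpha)(\xi_{l,t}-x_l)^\tr\big]\de t .
\end{align*}
With Lemma \ref{lem:one}, this proves the two bounds at $\theta_0$. For $f=b_k$ or $f=\Sigma_{kl}$, write
\[
f(\xi_t,\theta)-f^0(\xi^0_t)-\df f(x)=\{\df f(\xi_t)-\df f(x)\}+\{f^0(\xi_t)-f^0(\xi_t^0)\}.
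\]
The expectation has norm at most $\sqrt\Delta\{a_k+\av(e)\}\omega_1$ for $b_k$, and at most $\sqrt\Delta\{g_k+\av(e)\}\omega_1$ for $\Sigma_{kl}$. Since $g\le e\le a+g$, this settles $b^\Delta$ and the first term of $\Sigma^\Delta$.

Between $\theta_0$ and $\theta$, the second term of $\Sigma_{kl}^\Delta$ changes by the expectation of
\begin{multline*}
(\xi_{k,t}-\xi^0_{k,t})\,b_l(\xi_t,\alpha)^\tr+(\xi^0_{k,t}-x_k)\{b^0_l(\xi_t)-b^0_l(\xi^0_t)\}^\tr\\
+(\xi^0_{k,t}-x_k)\{\df b_l(\xi_t)-\df b_l(x)\}^\tr+(\xi^0_{k,t}-x_k)\,\df b_l(x)^\tr .
\end{multline*}
The first two summands contribute at most $\sqrt\Delta\av(e)\omega_1^2$, by \eqref{eq:dist}. The third contributes at most $\Delta a_l\omega_1^2$, by Lemma \ref{lem:one}. So does the fourth, because $|\E\xi^0_{k,t}-x_k|\le\Delta\,\omega_1$. Finally, $\Delta a_l\le\sqrt\Delta\,e_l$. The third term of $\Sigma_{kl}^\Delta$ is symmetric to the second.
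\end{proof}

\begin{lemma}\label{lem:max}
Consider at most $C\m^C$ sums $M_j=n^{-1/2}\sum_{i\le n}m_{ij}$ of $(\mathcal F_{t_i})$-martingale differences. For each $j$, suppose that the conditional $L^r$ norms of $m_{ij}$ given $\mathcal F_{t_{i-1}}$, $r\ge2$, are all bounded by $\sqrt r\,\omega_1(X_{t_{i-1}})$, or all bounded by $r\,\omega_0(X_{t_{i-1}})$. The function $\omega_\iota$ is determined at time $0$ and does not depend on $i$, nor on $r$ if $\nu=0$. Then
\[
P\big(\max_j|M_j|\le C\ell\big)\to1,\qquad\E[M_j^2\mathbf 1_{\mathcal E_0}\mid\mathcal F_0]\le C .
\]
\end{lemma}

\begin{proof}
On $\mathcal E_0$ the predictable variation of $M_j$ is at most $\mu_n(\omega_1^2)\le C$. Stopping just before it exceeds this level proves the second claim.

Let $\nu=0$. The conditional expectation of $e^{tm_{ij}}$ is at most $\exp\{Ct^2\omega_1^2(X_{t_{i-1}})\}$ for all $t$ in the first case. It is at most $e^{Ct^2}$ for $|t|\le1/C$ in the second. The exponential supermartingale gives $P(\{|M_j|>z\}\cap\mathcal E_0)\le2e^{-z^2/C}$ for $0<z\le\sqrt n$. Since $\log\m\le\ell^2=o(n)$, a union bound concludes.

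Let $\nu\ge1$. Bound $\omega_\iota$ by a maximum over the nodes. Burkholder's inequality and D5 then give $\E|M_j|^r\le C_rN$. So $P(\max_j|M_j|>\ell)\le C_r\m^{C+1}\ell^{-r}$, which tends to zero for $r>K(C+1)$.
\end{proof}

Define the normalized score and the linearization error by
\[
Z=A\Psi(\theta_0),\qquad\mathcal R(\theta)=A\{\Psi(\theta)-\Psi(\theta_0)+\hat G(\theta-\theta_0)\}.
\]

\begin{lemma}\label{lem:lin}
The following statements hold, and so do their versions with the superscript $I$.
\begin{itemize}
\item[(a)] $P(|Z|_\infty\le C\ell)\to1$ and $\E[Z_j^2\mathbf 1_{\mathcal E_0}\mid\mathcal F_0]\le C$. The same is true of $(Z-Z^0)/\rho$, where $Z^0$ is $Z$ computed with $\theta_0$ in place of $\bar\theta$.
\item[(b)] There are $\mathcal F_0$-measurable $O_{jj'}\in[0,C]$ with $\sum_{j'\in S}O_{jj'}\le Cs$ for every $j$, such that $|\hat D_{jj'}|\le O_{jj'}$ and $|\hat D_{jj'}-\hat\Gamma_{jj'}|\le\rho\,O_{jj'}$ on $\mathcal E_0$.
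\item[(c)] On $\mathcal E_0$, for all $\theta$ with $|\theta-\theta_0|_\loc\le100K\rho$, and with $u=A^{-1}(\theta-\theta_0)$,
\[
|\mathcal R_j(\theta)|\le\frac\varepsilon s\av\big((|u|_{(k)})_k\big),\qquad|\mathcal R_j(\theta)|\le\frac{C\varepsilon}s\sqrt{n_j}\,|\theta-\theta_0|_\loc .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bar\Omega=\Omega(\cdot,\bar\beta)$, so that $\bar\Omega-\Omega^0=\bar\Omega\{\Sigma^0-\Sigma(\cdot,\bar\beta)\}\Omega^0$. By D2 and D3 there is a symmetric, non-negative, $\mathcal F_0$-measurable matrix $(o_{kl})$, with row sums at most $C$, such that
\[
|\bar\Omega_{kl}|+|\Omega^0_{kl}|+\rho^{-1}|\bar\Omega_{kl}-\Omega^0_{kl}|\le o_{kl}\,\omega_0 .
\]
For the versions with $I$, take $o_{kl}=\mathbf 1_{k=l}$. Let $V_j$ be $\partial_jb^\tr\Omega$ or $\frac12\Omega\,\partial_j\Sigma\,\Omega$, evaluated at $\bar\theta$. For $j$ in the group $\alpha^k$ or $\beta^{kl}$ respectively, its blocks satisfy
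\begin{equation}\label{eq:V}
|(V_j)_{k'}|\le o_{kk'}\,\omega_1,\qquad|(V_j)_{k'l'}|\le(o_{kk'}o_{ll'}+o_{lk'}o_{kl'})\,\omega_0 .
\end{equation}
In both cases the coefficients have a bounded sum. When $\bar\theta$ is replaced by $\theta_0$, the change in $V_j$ obeys \eqref{eq:V} with an extra factor $\rho$.

(a) Write $Y_i=\bar Y_i+\sqrt\Delta\,b^\Delta(X_{t_{i-1}},\theta_0)$. By Lemma \ref{lem:one}, the blocks of $\bar Y_i$ are conditionally centred with conditional $L^r$ norms at most $\sqrt r\,\omega_0$, and $|b_k^\Delta|\le\omega_1$. For a drift index, $Z_j=n^{-1/2}\sum_iV_j\bar Y_i$ is of the first type in Lemma \ref{lem:max}. For a diffusion index we use
\[
Y_i^{\otimes2}-\Sigma^\Delta=\big\{\bar Y_i^{\otimes2}-\E[\bar Y_i^{\otimes2}\mid\mathcal F_{t_{i-1}}]\big\}+\sqrt\Delta\,\big\{\bar Y_i(b^\Delta)^\tr+b^\Delta\bar Y_i^\tr\big\}.
\]
This splits $Z_j$ into a sum of the second type and a sum of the first type. The argument for $(Z-Z^0)/\rho$ is identical.

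(b) By \eqref{eq:V} and D2 we may take $O_{jj'}=C\sum_{k\in\mathcal N_j}\sum_{k'\in\mathcal N_{j'}}o_{kk'}$. Each node lies in $\mathcal N_{j'}$ for at most $s$ indices $j'\in S$, which gives the bound on the sum.

(c) For drift and diffusion indices respectively,
\begin{align*}
\mathcal R_j(\theta)&=-\sqrt T\,\mu_n\big(V_j\{\df b^\Delta-\partial_\alpha b(\cdot,\bar\alpha)(\alpha-\alpha_0)\}\big),\\
\mathcal R_j(\theta)&=-\sqrt n\,\mu_n\big(\Tr[V_j\{\df\Sigma^\Delta-\partial_\beta\Sigma(\cdot,\bar\beta)(\beta-\beta_0)\}]\big).
\end{align*}
By D2, the linear terms differ from $\df b_k$ and $\df\Sigma_{kl}$ by at most $\rho a_k\omega_1$ and $\rho g_k\omega_0$. Lemma \ref{lem:key} and \eqref{eq:V} therefore bound the two expressions by $\sqrt T(\sqrt\Delta+\rho)\av(a+g)$ and $\sqrt n(\sqrt\Delta+\rho)\av(e)$. Both claims follow from $\sqrt T(a_k+g_k)\le\sqrt n\,e_k=|u|_{(k)}$ and $e_k\le a_k+g_k\le|\theta-\theta_0|_\loc$.
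\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $J\ge1$. Let $\mathcal E\subset\mathcal E_0$ be the event on which, in addition,
\begin{itemize}
\item $|Z|_\infty\le C\ell$;
\item the left sides of P2 and A1 are at most $Js\ell$ and $J\chi$;
\item $\min_{j\notin S}w_j/\sqrt{n_j}>C_*Js\ell$, where $C_*$ is a large constant.
\end{itemize}
Then $\limsup_nP(\mathcal E^c)\to0$ as $J\to\infty$. Below, $n$ is large depending on $J$, but $c$ and $C$ do not depend on $J$.

Write $R_n(\theta)=\theta^\tr\Lambda\theta$ with $\Lambda$ diagonal, $B=\hat D+A\Lambda A$ and $u^{(h)}=A^{-1}(\theta^{(h)}-\theta_0)$. Up to a constant,
\begin{equation}\label{eq:resc}
\mathfrak F_n(\theta_0+Au;\theta^{(h)})=u^\tr Bu-2u^\tr\{Z+\mathcal R(\theta^{(h)})-A\Lambda\theta_0\}+L_n(\theta_0+Au).
\end{equation}
By Lemma \ref{lem:lin}(b) and D6, on $\mathcal E$ the entries of $(B-\Gamma)_{\star\star}$ are dominated by an $\mathcal F_0$-measurable matrix whose row sums are at most
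\begin{equation}\label{eq:rows}
C\varepsilon+\delta+J\chi/\sqrt T\le1/(2K).
\end{equation}
By D4, the positive semidefinite matrix $B_{\star\star}$ is thus invertible. So \eqref{eq:resc} has a unique minimizer $u$ subject to $u_\bullet=0$. Its optimality condition reads
\begin{equation}\label{eq:kkt}
u_\star=\Gs^{-1}\big\{Z_\star+\mathcal R_\star(\theta^{(h)})-z-(B-\Gamma)_{\star\star}u_\star\big\},\qquad|z|_\infty\le KJ\chi,
\end{equation}
where $z$ collects $(A\Lambda\theta_0)_\star$ and half a subgradient of the $\ell_1$ term.

(i) and (ii). We apply the primal--dual witness argument of \cite{Wai} at every step. We claim that, for a constant $C_1$, on $\mathcal E$,
\begin{equation}\label{eq:ind}
|u^{(h)}|_\loc\le(2C_1+2^{-h}J)s\ell .
\end{equation}
This is true for $h=0$. Suppose it is true for $h$. Then $|\theta^{(h)}-\theta_0|_\loc\le\rho$ by P1, and Lemma \ref{lem:lin}(c) gives $|\mathcal R(\theta^{(h)})|_\infty\le C\varepsilon|u^{(h)}|_\loc/s$. For small $c$, \eqref{eq:rows} and \eqref{eq:kkt} yield
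\[
|u|_\infty\le2K\big\{C\ell+KJ+C\varepsilon|u^{(h)}|_\loc/s\big\}\le C_1\ell+\frac{|u^{(h)}|_\loc}{2s}\le(2C_1+2^{-h-1}J)\ell .
\]
For $j\notin S$, the $j$-th partial derivative at $u$ of the smooth part of \eqref{eq:resc} is $2\{(\hat Du)_j-Z_j-\mathcal R_j(\theta^{(h)})\}$. By Lemma \ref{lem:lin}(b) its modulus is at most $CJs\ell$, which is less than $w_j/\sqrt{n_j}$. Hence $u$ is the unique unconstrained minimizer, that is, $u^{(h+1)}=u$. Since $|u|_\loc\le s|u|_\infty$, the induction is complete. On $\mathcal E$ we thus have $\hat u_\bullet=0$ and $|\hat u|_\infty\le3C_1\ell$. This proves (ii) and the first claim of (i).

To remove the factor $\ell$ from the individual coordinates, put $\mathsf N(V)=\max_j\E[V_j^2\mathbf 1_{\mathcal E}\mid\mathcal F_0]^{1/2}$. For $h\ge1$, $|u^{(h)}|_{(k)}$ is a sum of at most $s$ fixed coordinates. The averaging vector in Lemma \ref{lem:lin}(c) is $\mathcal F_0$-measurable and does not depend on $\theta$. Therefore
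\begin{equation}\label{eq:NR}
\mathsf N\big(\mathcal R(\theta^{(h)})\big)\le C\varepsilon\,\mathsf N(u^{(h)}).
\end{equation}
Apply $\mathsf N$ to \eqref{eq:kkt}, and use Lemma \ref{lem:lin}(a) and the domination \eqref{eq:rows}. We get $\mathsf N(u^{(h+1)})\le CJ+\frac12\mathsf N(u^{(h)})$. Since $\mathsf N(u^{(1)})\le CJ\ell$ and $2^{-h_n}\ell\to0$,
\begin{equation}\label{eq:Nu}
\mathsf N(u^{(h)})\le CJ\qquad(h\ge h_n-1).
\end{equation}
Summing the squares over the active drift or diffusion coordinates completes the proof of (i).

(iii) We pass from $\hat u_\star$ to a Gaussian vector in three steps.

\emph{Step 1: linearization.} By \eqref{eq:rows}--\eqref{eq:Nu} and Lemma \ref{lem:lin}(a),
\begin{equation}\label{eq:s1}
\mathsf N(\hat u_\star-\Gs^{-1}Z^0_\star)\le CJ^2\eta,\qquad|\hat u_\star-\Gs^{-1}Z^0_\star|_\infty=O_p(\ell\eta).
\end{equation}
From now on all coefficients are evaluated at $\theta_0$, so the functions $V_j$ are deterministic.

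\emph{Step 2: Gaussian increments.} Let $G_i=\sigma(X_{t_{i-1}})(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$. The summands of $\sqrt nZ_j^0$ are the conditionally centred versions of $V_jY_i$ or $\Tr[V_jY_i^{\otimes2}]$. Define $Z^*$ in the same way with $G_i$ in place of $Y_i$.

Let $\nu=0$. By D5, $\|X_{k,t}-X_{k,t_{i-1}}\|_{L^r}\le C\sqrt{r\Delta}$ on $[t_{i-1},t_i]$. By D1 it follows that
\[
\|Y_{i,k}\|_{L^r}+\|G_{i,k}\|_{L^r}\le C\sqrt r,\qquad\|Y_{i,k}-G_{i,k}\|_{L^r}\le Cr\sqrt\Delta .
\]
By \eqref{eq:V} and H\"older's inequality, the summands of $\sqrt n(Z^0_j-Z_j^*)$ have $L^r$ norms at most $Cr^{3/2}\sqrt\Delta$. Martingale differences satisfy $\|\sum_im_i\|_{L^r}^2\le(r-1)\sum_i\|m_i\|_{L^r}^2$ for $r\ge2$ \cite{Rio}. Hence
\begin{equation}\label{eq:s2}
\|Z_j^0-Z_j^*\|_{L^r}\le Cr^2\sqrt\Delta .
\end{equation}
For $\nu\ge1$ the same argument gives \eqref{eq:s2} with some $C_r$ in place of $Cr^2$. The $L^r$ norm of the maximum over $j$ is at most $\m^{1/r}$ times this bound. Taking $r=\ell^2$ if $\nu=0$, and $r=2K$ otherwise, gives $|Z^0-Z^*|_\infty=O_p(\ell^4\sqrt\Delta)$.

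\emph{Step 3: coupling.} For $t\in(t_{i-1},t_i]$, evaluate the coefficients at $X_{t_{i-1}}$ and put
\[
f_{j,t}=\partial_jb\qquad\text{or}\qquad f_{j,t}=\partial_j\Sigma\,\Omega\,\sigma\,(W_t-W_{t_{i-1}})/\sqrt\Delta,
\]
according to the type of $j\in S$. By It\^o's formula, $Z^*_\star=M_T$ for the continuous martingale
\[
M_{j,t}=T^{-1/2}\int_0^tf_{j,u}^\tr\,\Omega\,\sigma\,\de W_u .
\]
Its bracket is
\[
\langle M_j,M_{j'}\rangle_T=\sum_{k\in\mathcal N_j}\sum_{k'\in\mathcal N_{j'}}\frac1n\sum_{i=1}^n\frac1\Delta\int_{t_{i-1}}^{t_i}(f_{j,t})_k^\tr\,\Omega_{kk'}\,(f_{j',t})_{k'}\,\de t .
\]
Replacing the $i$-th term by its conditional expectation given $\mathcal F_{t_{i-1}}$ yields exactly $\hat\Gamma_{jj'}$. In particular, it yields zero when $j$ and $j'$ are of different types.

The $l$-th block of $\Omega\sigma(W_t-W_{t_{i-1}})/\sqrt\Delta$ is conditionally Gaussian with covariance at most $\Omega_{ll}$. After division by $[\Omega_{kk'}]_0$, the centred terms therefore fall under Lemma \ref{lem:max}. They vanish for two drift indices, are of the first type for a mixed pair, and are of the second type for two diffusion indices. Sum over $j'\in S$ as in Lemma \ref{lem:lin}(b) and use D6. On an event $\mathcal E'$ with $P(\mathcal E')\to1$, we obtain
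\[
\|\langle M\rangle_T-\Gs\|\le\|\langle M\rangle_T-\Gs\|_\infty\le\delta':=\delta+Cs\ell/\sqrt n .
\]
The first inequality holds because the matrix is symmetric.

We now complete the bracket to a deterministic matrix. This device is classical in martingale limit theory; see \cite{BO} for a high-dimensional use. Let $\Gamma'=\Gs+2\delta'I$. Let $\tau$ be the minimum of $T$ and the first time at which $\Gamma'-\langle M\rangle_t$ is singular. With an independent standard normal vector $\mathsf g$, set
\[
\Xi=M_\tau+(\Gamma'-\langle M\rangle_\tau)^{1/2}\mathsf g .
\]
The process $\exp(\mathrm iv^\tr M_{t\wedge\tau}+\frac12v^\tr\langle M\rangle_{t\wedge\tau}v)$ is a bounded martingale. Hence $\E e^{\mathrm iv^\tr\Xi}=e^{-v^\tr\Gamma'v/2}$, that is, $\Xi\sim N(0,\Gamma')$. On a further extension we may write $\Xi=\Xi'+\sqrt{2\delta'}\,\mathsf g'$, with $\Xi'\sim N(0,\Gs)$ and $\mathsf g'$ standard normal.

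On $\mathcal E'$ we have $\tau=T$, $\|\Gamma'-\langle M\rangle_T\|\le3\delta'$ and
\[
Z^*_\star-\Xi'=\sqrt{2\delta'}\,\mathsf g'-(\Gamma'-\langle M\rangle_T)^{1/2}\mathsf g .
\]
So each coordinate of $(Z^*_\star-\Xi')\mathbf 1_{\mathcal E'}$ has $L^2$ norm at most $C\sqrt{\delta'}$, and their maximum modulus is $O_p(\ell\sqrt{\delta'})$. Put $\zeta=\Gs^{-1}\Xi'$. Since $\|\Gs^{-1}\|_\infty\le K$, the three steps together prove \eqref{eq:coupling}. The normal limit follows at once.

For the last assertion, note that $\Gamma_{jj}\le C$ for $j\in S$ by D6. Hence $\operatorname{Var}\zeta_j\ge1/\Gamma_{jj}\ge1/C$. By Nazarov's inequality \cite[Lemma A.1]{CCK}, moving every face of a product of intervals by $z$ changes its probability under the law of $\zeta$ by at most $Cz\sqrt{\log(2\m)}$. Under the stated condition, \eqref{eq:coupling} gives $|\hat u_\star-\zeta|_\infty=o_p(1/\ell)$, and the claim follows.
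\end{proof}

The next lemma is the usual restricted eigenvalue argument \cite{BRT}.

\begin{lemma}\label{lem:lasso}
Restrict all vectors and matrices to one group, which has $s'$ active coordinates. Let $D$ be positive semidefinite with $s\max_{j,j'}|D_{jj'}-\Gamma^I_{jj'}|\le1/(32K)$, and let $|z|_\infty\le\tau$ with $\tau>0$. Then $v^\tr Dv-2z^\tr v+4\tau|\theta_0+v|_1$ has a minimizer, and every minimizer satisfies $|v|\le12K\sqrt{s'}\tau$ and $|v|_1\le48Ks'\tau$.
\end{lemma}

\begin{proof}
The function is coercive. Comparing a minimizer with $0$ gives $0\le v^\tr Dv\le6\tau|v_\star|_1-2\tau|v_\bullet|_1$. Hence $|v_\bullet|_1\le3|v_\star|_1$ and $|v|_1\le4\sqrt{s'}|v|$. By D4,
\[
\frac{|v|^2}{2K}\le\frac{|v|^2}K-\frac{|v|_1^2}{32Ks}\le v^\tr Dv\le6\tau\sqrt{s'}|v| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
All objects carry the superscript $I$, and $\theta^{(h)}$ now denotes the preliminary iterates. We work on $\mathcal E_0\cap\{|Z|_\infty\le\lambda\ell/2\}$, whose probability tends to one for large $\lambda$. The program splits over the groups. After division by $n_j$, each part has the form in Lemma \ref{lem:lasso}, with $D=\hat D$ and $z_j=\{Z_j+\mathcal R_j(\theta^{(h)})\}/\sqrt{n_j}$. The condition on $D$ holds by D6 and Lemma \ref{lem:lin}(b).

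We prove by induction that $|\mathcal R_j(\theta^{(h)})|\le\sqrt{n_j}\,\tau_{h,j}/2$ for all $j$. For $h=0$ this follows from the second bound in Lemma \ref{lem:lin}(c), which gives $C\varepsilon\sqrt{n_j}\rho/s$. Suppose that it holds for $h$. Let $\tau_h^\alpha$ and $\tau_h^\beta$ be the two values of \eqref{eq:tau}. They satisfy $\tau_h^\beta\le\tau_h^\alpha$ and $\sqrt T\tau_h^\alpha\le\sqrt n\tau_h^\beta$. The numbers $s'$ of the groups attached to one node add up to at most $s$. So Lemma \ref{lem:lasso} gives, for large $n$,
\begin{equation}\label{eq:two}
|\theta^{(h+1)}-\theta_0|_\loc\le48Ks\tau_h^\alpha\le96K\rho,\qquad|A^{-1}(\theta^{(h+1)}-\theta_0)|_\loc\le48Ks\sqrt n\,\tau_h^\beta .
\end{equation}
Use the second bound of Lemma \ref{lem:lin}(c) for drift indices and the first for diffusion indices. In both cases
\[
|\mathcal R_j(\theta^{(h+1)})|/\sqrt{n_j}\le C\varepsilon\tau_{h,j}\le\tau_{h,j}/4\le\tau_{h+1,j}/2 ,
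\]
which completes the induction.

At the last step, $\tau_{h_n-1,j}\le2\lambda\ell/\sqrt{n_j}$. Thus \eqref{eq:two} gives P2, and Lemma \ref{lem:lasso} gives $|\tilde\theta_j-\theta_{0,j}|\le\vartheta_j$. For $j\notin S$ it follows that $w_j/\sqrt{n_j}\ge n$, which implies A2. If $|\theta_{0,j}|\ge5\vartheta_j$, then $|\tilde\theta_j|\ge4\vartheta_j$ and $w_j/\sqrt{n_j}\le1/n$.
\end{proof}

The concentration step of the next lemma is a sampled version of a result of Djellout, Guillin and Wu \cite{DGW}.

\begin{lemma}\label{lem:conc}
A dissipative network satisfying D1 has an invariant law $\mu$. With $\nu=0$ and a larger $K$, it satisfies D5. Let $\mu'$ be the empirical measure of $n'$ consecutive observations, and suppose that $\epsilon=\ell/\sqrt{n'\Delta}\le1$. Consider at most $C\m^C$ deterministic scalar functions $f=f_1f_2f_3$ with $[f_1]_1,[f_2]_1,[f_3]_0\le1$. Then $\max_f|\mu'f-\mu f|\le C\sqrt\epsilon$ with probability tending to one.
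\end{lemma}

\begin{proof}
For a square-integrable progressive control $v$, let $X^v$ solve \eqref{eq:sde} with the additional drift $\sigma(X^v_t)v_t$. The formula of Bou\'e and Dupuis \cite{BD} states that, for bounded Borel functionals $F$ of the path on a finite interval,
\[
\log\E e^{F(X)}=\sup_v\E\Big[F(X^v)-\frac12\int|v_t|^2\de t\Big].
\]
Apply It\^o's formula to $(X^v-X)^\tr H(X^v-X)$. By \eqref{eq:diss} and $\|\Sigma\|\le K$,
\[
\E|X_t^v-X_t|^2\le C\int_0^te^{-(t-u)/C}\,\E|v_u|^2\de u .
\]
This is at most $C\E\int|v|^2$. Its average over $n'$ consecutive sampling times is at most $C(n'\Delta)^{-1}\E\int|v|^2$. Let $F$ be a function of these observations that is $1$-Lipschitz for their root mean square distance. Let $\varphi$ be $1$-Lipschitz on $\R^d$. After truncating and passing to the limit, the formula gives, for all real $z$,
\begin{equation}\label{eq:conc}
\log\E e^{z(F-\E F)}\le\frac{Cz^2}{n'\Delta},\qquad\log\E e^{z\{\varphi(X_t)-\E\varphi(X_t)\}}\le Cz^2 .
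\end{equation}
The second bound and the bound on the means give D5.

By \eqref{eq:diss}, synchronous coupling contracts a Wasserstein distance of order two. So there is a unique invariant law $\mu$ with finite variance, and $X_t$ converges to it in that distance. It inherits the bounds in D5. Coupling with a stationary copy shows that $|\E\varphi(X_t)-\mu\varphi|\le C\min(1,\sqrt Ne^{-t/C})$ whenever $[\varphi]_1\le1$. Hence $|\E\mu'\varphi-\mu\varphi|\le C(1+\log N)/(n'\Delta)\le C\epsilon$.

Such a $\varphi$ is $1$-Lipschitz. Thus \eqref{eq:conc} applies to $F=\mu'\varphi$ and to $F=(\mu'\varphi^2)^{1/2}$. By a union bound, for any $C\m^C$ such functions, with probability tending to one,
\begin{equation}\label{eq:lip}
|\mu'\varphi-\mu\varphi|\le C\epsilon,\qquad(\mu'\varphi^2)^{1/2}\le\sup_t\|\varphi(X_t)\|_{L^2}+C\epsilon .
\end{equation}

Let $f_i^R$ be $f_i$ clipped to $[-R,R]$, with $R=\epsilon^{-1/4}$, and let $f^R=f_1^Rf_2^Rf_3$. Then $[f^R]_1\le CR^2$, so $|\mu'f^R-\mu f^R|\le CR^2\epsilon$. Moreover,
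\[
|f-f^R|\le|f_1-f_1^R||f_2|+|f_1||f_2-f_2^R|,\qquad|f_i-f_i^R|\le|f_i|^3/R^2,\qquad[f_i-f_i^R]_1\le1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:lip}, $(\mu'+\mu)|f-f^R|\le C(R^{-2}+\epsilon)$. All these errors are at most $C\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diss}]
We have $\kappa_n\to0$. Each entry of $\hat\Gamma$ is the empirical mean of a bounded number of products as in Lemma \ref{lem:conc}. Each product carries a factor at most $C[\Omega_{kk'}]_0$, with $k\in\mathcal N_j$ and $k'\in\mathcal N_{j'}$. The entries of $\hat\Gamma^I$ and the functions $(1+|x_k|)^2$ are of the same kind. Summing as in Lemma \ref{lem:lin}(b) gives D6 with $\delta=Cs\sqrt\epsilon$. This is $O(\kappa_n^{1/4})$ on the first $n_0$ increments, and $O(\kappa_n^{1/2})$ on the others.

We next verify P1. Centre the increments at the exact moments, and apply Lemma \ref{lem:max} and the last two bounds of Lemma \ref{lem:key}. With probability tending to one,
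\begin{equation}\label{eq:euler}
\Big|\frac1{n_0}\sum_{i\le n_0}\varphi^\tr\big(Y_{i,k}/\sqrt\Delta-b_k\big)\Big|+\Big|\frac1{n_0}\sum_{i\le n_0}\Tr\big[\psi^\tr(Y_{i,k}Y_{i,l}^\tr-\Sigma_{kl})\big]\Big|\le C\tau^\circ .
\end{equation}
Here the functions are evaluated at $(X_{t_{i-1}},\theta_0)$. The bound holds simultaneously for all $k,l$ and any $C\m^C$ deterministic functions with $[\varphi]_1,[\psi]_0\le C$.

In case (a), $Q(\theta_0+v)-Q(\theta_0)=v^\tr\hat\Gamma^Iv-2z^\tr v$, where $\hat\Gamma^I$ refers to the first part of the sample. By \eqref{eq:euler}, $|z|_\infty\le\lambda\tau^\circ$. Lemma \ref{lem:lasso} gives $|\bar\theta-\theta_0|_\loc\le48K\lambda s\tau^\circ=\rho$. Hence $\varepsilon\le C(s^2\sqrt\Delta+\kappa_n^{1/2})$.

In case (b) the grids have at most $C\m^C$ points in total. Fix a group and its block $f$. By Lemma \ref{lem:conc} and \eqref{eq:euler}, its contribution to $Q(\theta)-Q(\theta_0)$ equals, up to a factor $1$ or $1/2$,
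\[
\mu\big(|f(\cdot,v)-f(\cdot,v_0)|^2\big)+O\big(\sqrt\Delta+\kappa_n^{1/4}\big),
\]
uniformly over the groups and the grid points. Rounding $v_0$ towards zero gives a grid point at which the first term is $O(\m^{-2})$. By identifiability, the minimizer is within $\varrho$ of $v_0$ when $\lambda$ is large. After thresholding, $\bar\theta_\bullet=0$ and $|\bar\theta-\theta_0|_\infty\le2\varrho$. Thus $|\bar\theta-\theta_0|_\loc\le\rho$ and $\varepsilon\le C\varrho$.

In both cases $s\ell/\sqrt T=o(\rho)$. If $c$ is small, $\varepsilon$ is eventually below the constants of Theorems \ref{thm:main} and \ref{thm:init}. Apply these theorems with the filtration $(\mathcal F_{t_{n_0}+t})$ and with $\chi=n^{-1}+\lambda_2/\sqrt T+\gamma_2/\sqrt n$. Normalizing with $n$ instead of $n-n_0$ multiplies $\hat u$ by $1+O(\kappa_n)$. This changes no conclusion, since $\kappa_n=o(\varepsilon)$. The statements on $\eta$ follow from the bounds on $\varepsilon$ and $\delta$.
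\end{proof}

\begin{proof}[Verification of Examples \ref{ex:ou} and \ref{ex:nl}]
We take $d_0=1$ and enlarge $K$ as needed. In both examples D1--D3 are immediate, using a Neumann series for $\Omega$ in the first.

In Example \ref{ex:ou} the means vanish, and \eqref{eq:diss} holds with $H=\int_0^\infty e^{-tB^\tr}e^{-tB}\de t$. The stationary covariance $\int_0^\infty e^{-tB}\Sigma e^{-tB^\tr}\de t$ is bounded below, because $\|B\|$ is bounded. So $\Gamma$ and $\Gamma^I$ have eigenvalues bounded below. Moreover, $\Gs$ is block diagonal with blocks of bounded size. This gives D4.

In Example \ref{ex:nl}, \eqref{eq:diss} holds with $H=I$. The means are bounded because $\frac{\de}{\de t}\E X_{k,t}=-\alpha_{kk}\E X_{k,t}+O(1)$. Let $f=\sum_lv_l\psi_l(x_l)$, where each $\psi_l$ is the identity or $\tanh$, and let $\mathcal L$ be the generator. The degrees are bounded, so $\mathcal Lf$ is $C|v|$-Lipschitz. By \eqref{eq:conc}, $\operatorname{Var}_\mu(\mathcal Lf)\le C|v|^2$. The moment bounds give $\mu(\psi_l'(x_l)^2)\ge1/C$. By stationarity,
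\[
|v|^2/C\le\mu(|\sigma^\tr\nabla f|^2)=-2\operatorname{Cov}_\mu(f,\mathcal Lf)\le C|v|\,\mu(f^2)^{1/2}.
\]
Thus $\mu(f^2)\ge|v|^2/C$. The exponential is bi-Lipschitz on bounded intervals, and $\Gamma$ is block diagonal over the groups. Conditions D4 and (b) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
(i) We bound the Kullback--Leibler divergence of each alternative from the law with $\theta=0$. For a drift alternative it is at most $Ta^2/2$, by Girsanov's theorem and data processing. For a diffusion alternative, $n$ independent Gaussian innovations have their variance multiplied by $1+a$. The divergence is then $\frac n2\{a-\log(1+a)\}\le na^2/4$. Both are at most $\frac12\log N$. By Fano's inequality, any rule identifies the active index with average probability at most $\frac12+\log2/\log N$. A correct support identifies this index, and so does an estimator with maximum error below $a/2$.

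(ii) Given $X_0=x$, $X_\Delta$ is Gaussian with covariance $\frac12(1-e^{-2\Delta})I$. Its mean is $e^{-\Delta}$ times the rotation of $x$ by the angle $\alpha\Delta$. The two values of $\alpha$ therefore give the same transition law.
\end{proof}

\end{document}
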